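# Deciding the Generic Existence of Forward Intensity Models through the Geometry of Their Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

A forward intensity model prescribes a predictive survival curve at every landmark time and leaves the covariate process unspecified. It need not correspond to any joint law of the covariates and the event time. We study this existence problem for the log-linear model on a finite horizon, with $C^k$ coefficient functions ($k\ge2$) and covariates that may take any real values. Call the curve of slope coefficients *expanding* if it leaves the convex cone of its own past at positive speed. We prove that every parameter with expanding slopes is exactly realized, conditionally on the full history, from any initial covariate distribution. For a fixed initial distribution, the remaining parameters that can be calibrated even on average form a nowhere dense set. Hence a parameter has a neighborhood of realizable parameters if and only if its slopes are expanding. Our construction uses unbounded covariates, and in general it must: bounded, nondegenerate covariates that are right-continuous in probability force the coefficients to be real analytic.

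**Keywords:** consistency condition, dynamic prediction, forward intensity, functional-valued parameter, landmark analysis

## 1. Introduction

Dynamic prediction revises the forecast of an event time as a subject's covariates evolve. A joint model derives these forecasts from a law for the whole covariate path. Landmark analysis instead regresses the residual lifetime directly on the current covariates (Zheng and Heagerty, 2005; van Houwelingen, 2007). In credit risk this is the forward intensity approach of Duan et al. (2012), whose regression coefficients are functions of the prediction horizon. Wang et al. (2026) recently obtained weak convergence for estimators of these functions, together with closed-form confidence intervals for the predictions.

Such a theory starts from a true parameter, and it is not clear that one exists. Forecasts issued at different landmark times are linked by iterated expectations, which is the consistency condition of Jewell and Nielsen (1993). Landmark models are commonly held to violate it, or to meet it only under severe restrictions (Suresh et al., 2017; Sandqvist, 2026). The closest positive results are the data-generating algorithms of Zhu et al. (2019) and Li et al. (2023), which match the law of the residual lifetime given the covariate values at the landmark. Wang et al. (2026) follow the former, using one "adjusting covariate" and constant coefficients. The forward intensity, however, conditions on the entire history, and this distinction matters (Section 4.3).

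The same question arises for parametric families of forward interest rate curves (Björk and Christensen, 1999). Affine families are realizable when their coefficients solve generalized Riccati equations (Duffie and Kan, 1996; Filipović, 2001). The Nelson–Siegel family admits no nontrivial diffusion (Filipović, 1999). Under regularity conditions it also admits no nontrivial jump-diffusion with a state-independent jump law (Bayraktar et al., 2005). We know of no result in either field that realizes an open set of function-valued parameters.

In this study we show that such an open set exists for the finite-horizon log-linear model, and we identify the largest one. It is described by a convexity condition on the slope coefficients alone. Inside it, every baseline and every initial covariate distribution can be realized exactly. The construction also covers landmark-dependent coefficients, and it shows that two adjusting covariates suffice for any prescribed piecewise smooth covariate process. Outside this set, a generic parameter cannot be calibrated even on average. This converse makes no Markov, semimartingale or moment assumption.

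The existence proof repeatedly splits a forecast into sharper forecasts from the same family. A prototype is the representation of a Weibull law as a mixture of Weibull laws of larger shape (Jewell, 1982). The main difficulty is that ever sharper forecasts may need ever faster corrections, so that the process explodes. We find a deterministic motion of the covariates along which the correction rate exceeds the event hazard by at most a constant. The converse rests on a smoothing effect of pooling over landmark times. The same effect shows that bounded covariates, as assumed by Wang et al. (2026), admit only analytic coefficients.

Section 2 formulates the problem and the geometric conditions. Section 3 states the results, Section 4 gives examples, and Section 5 discusses limitations. Proofs are in Appendix A.

## 2. The Forward Intensity Model

### 2.1 Realizations

Fix a horizon $\tau\in(0,\infty)$. The parameter $\alpha=(a,b)$ consists of an intercept $a:[0,\tau]\to\mathbb R$ and a slope curve $b:[0,\tau]\to\mathbb R^d$. For $z\in\mathbb R^d$ put $\bar z=(1,z^\top)^\top$ and

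$$\lambda(u,z)=e^{a(u)+b(u)^\top z},\qquad \Lambda(u,z)=\int_0^u\lambda(v,z)\,dv,\qquad S=e^{-\Lambda},\qquad f=\lambda S. \tag{1}$$

Let $T\in(0,\infty]$ be an event time and $Z$ a jointly measurable $\mathbb R^d$-valued process. Write $Y(t)=I\{T>t\}$, and let $\mathcal F_t$ be generated by $Y(s)$ and $Y(s)Z(s)$ for $s\le t$. Censoring plays no role here and is left out.

We call $(T,Z)$ a *realization* of $\alpha$ if

$$P(T>t+u\mid\mathcal F_t)=Y(t)\,S(u,Z(t)),\qquad t\ge0,\ u\in[0,\tau]. \tag{2}$$

This is the forward intensity model. We call $(T,Z)$ *calibrated on average* if it satisfies only

$$P(T>t+u)=E\{Y(t)\,S(u,Z(t))\},\qquad t\ge0,\ u\in[0,\tau]. \tag{3}$$

The version that conditions on the current value $Z(t)$ alone lies between (2) and (3).

### 2.2 A Geometric Path to Existence

Suppose $z=R\zeta$ with $R$ large. The hazard in (1) is negligible while $b(u)^\top\zeta<0$, and enormous once this quantity is positive. The model can therefore express a sharp forecast at horizon $c$ if some $\zeta$ makes the first sign change occur at $c$.

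We say that a $C^1$ curve $b$ is *expanding* if, for every $c\in[0,\tau]$, we have $b(c)\ne0$ and some $\zeta\in\mathbb R^d$ satisfies

$$b(u)^\top\zeta<0\quad(0\le u<c),\qquad b(c)^\top\zeta=0,\qquad b'(c)^\top\zeta>0. \tag{4}$$

We say that a continuous curve $b$ is *trapped* at $c\in(0,\tau]$ if

$$b(u)^\top z\le0\quad(0\le u\le c),\qquad b(c)^\top z=0 \tag{5}$$

together imply $b^\top z\equiv0$ on $[0,c]$. Geometrically, $b(c)$ then lies in the relative interior of the convex cone generated by $b([0,c])$. If (5) implies $z=0$, we say that $b$ is *fully trapped* at $c$.

To see informally why trapping matters, integrate (3) against a smooth function $\phi(t)$ and differentiate in $u$. This gives

$$e^{a(u)}\int\phi(t)\,E\{Y(t)e^{b(u)^\top Z(t)}S(u,Z(t))\}\,dt=E\phi(T-u),$$

a weighted population form of the intercept's estimating equation in Wang et al. (2026). The right side is smooth, and $S$ depends on $a$ only through an integral. Unless arbitrarily sharp forecasts spoil differentiation under the expectation, $a$ must gain a derivative.

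## 3. Methodology

### 3.1 The Existence Criterion

Fix $k\in\{2,3,\ldots,\infty\}$ and give $C^k=C^k([0,\tau];\mathbb R^{1+d})$ its usual topology. Let $\mathcal E\subset C^k$ be the set of parameters whose slope curve is expanding. For a probability measure $\pi$ on $\mathbb R^d$, let $\mathcal R_\pi$ and $\mathcal C_\pi$ be the sets of parameters in $C^k$ for which some pair with $Z(0)\sim\pi$ satisfies (2) and (3), respectively.

**Theorem 1** *For every $d\ge1$ and every $\pi$, the following hold.*

*(i) $\mathcal E\subset\mathcal R_\pi\subset\mathcal C_\pi$, and the interiors of $\mathcal R_\pi$ and $\mathcal C_\pi$ both equal $\mathcal E$.*

*(ii) $\mathcal C_\pi\setminus\mathcal E$ is nowhere dense. The union of these sets over all $\pi$ is a countable union of nowhere dense sets.*

Up to a nowhere dense set, a model can thus be exactly true given the full history precisely when it can be true on average. The criterion involves neither the baseline nor $\pi$. Failure is also not confined to rough functions. The proof shows that every neighborhood of a parameter outside $\mathcal E$ contains a nonempty open set disjoint from $\mathcal C_\pi$, and hence contains polynomial parameters outside $\mathcal C_\pi$.

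### 3.2 Constructing Realizations

The existence half holds for coefficients $a(t,u)$ and $b(t,u)$ that also depend on the landmark time. In that case $S$ in (2) is computed from the coefficients at time $t$. Suppose there are times $0=t_0<t_1<\cdots\to\infty$ such that the coefficients extend from each $[t_j,t_{j+1})\times[0,\tau]$ to its closure, where the following conditions hold.

(C1) The function $a$ is $C^1$ and the function $b$ is $C^2$.

(C2) The curve $b(t,\cdot)$ is expanding for every $t\in[t_j,t_{j+1}]$.

**Theorem 2** *Under (C1) and (C2), for every $\pi$ there is a realization with $Z(0)\sim\pi$. Its paths are right-continuous and piecewise $C^1$, with finitely many jumps in bounded intervals. If the coefficients do not depend on $t$, then $T$ can be taken to have an exponentially decaying tail.*

### 3.3 Working with Prescribed Covariates

Covariates such as age, treatment or a carried-forward measurement have dynamics that we cannot choose. They can be absorbed into the intercept.

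**Corollary 3** *Let $V$ be an $\mathbb R^m$-valued process with right-continuous paths. Suppose these paths are $C^1$, up to the endpoints, between successive random times that increase to infinity. Let $\theta:[0,\tau]\to\mathbb R^m$ be $C^1$. On an extension of the probability space there are $T$, $Z_1$ and $Z_2$ such that the forward intensity given the history of $(Y,V,Z_1,Z_2)$ is*

$$\exp\{\theta(u)^\top V(t)+Z_1(t)+uZ_2(t)\},\qquad t\ge0,\ u\in[0,\tau].$$

*The law of $(Z_1(0),Z_2(0))$ is arbitrary.*

One can also start from a plausible diffusion and repair it. Let $X$ be a nonexplosive solution of a time-homogeneous Itô equation in $\mathbb R^d$ with continuous coefficients and generator $\mathcal A$. Its violation of the consistency condition is measured by

$$\Delta(u,z)=\partial_uS(u,z)-\mathcal AS(u,z)+\lambda(0,z)S(u,z).$$

**Proposition 4** *Let $a$ be $C^1$, and let $b$ be $C^2$ and expanding. Let $q$ be continuous with*

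$$q(z)>\sup_{u\le\tau}\max\left\{\frac{|\Delta(u,z)|}{S(u,z)},\frac{|\partial_u\Delta(u,z)|}{f(u,z)}\right\}.$$

*Then $\alpha$ has a realization in which $Z=X$ until the earlier of $T$ and a switching time with hazard $q(X(t))$.*

### 3.4 Smoothness Forced by the Model

Call a realization *regular* if it has two properties: $Y(t)Z(t)$ is right-continuous in probability, and no $\theta\ne0$ satisfies $Y(t)\theta^\top\bar Z(t)=0$ almost surely for every $t$. The second property is the usual identifiability condition.

**Theorem 5** *Suppose a continuous $\alpha$ has a regular realization and $b$ is trapped at $c$. Then both $a$ and $b$ are $C^\infty$ on some interval $(c-\delta,c)$.*

Every continuous scalar curve is trapped somewhere. An intercept that is $C^1$, but $C^2$ on no interval, therefore has no regular realization with one covariate and a continuous slope. In this sense the number two in Corollary 3 is optimal.

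**Theorem 6** *(i) Suppose a bounded measurable $\alpha$ has a regular realization with uniformly bounded $Z$. Then $\alpha$ agrees almost everywhere with a real analytic function on $[0,\tau]$.*

*(ii) Let $a$ be continuous and $b$ be $C^\infty$. Suppose a pair satisfying (3) has $\int_0^1E\{Y(t)|Z(t)|^{r+1}\}\,dt<\infty$ for an integer $r\ge1$. Then $a$ is $C^r$ on $(0,\tau)$.*

Conditions (A1) and (A2) of Wang et al. (2026) imply the hypotheses of part (i), whose proof also applies without an intercept. Under those conditions the true continuous-time parameter is determined by its values on any subinterval. It cannot be a spline with a genuine knot, and an effect cannot vanish at long horizons unless it vanishes at all horizons. Part (ii) shows that a rough baseline with smooth slopes requires heavy-tailed covariates.

## 4. Examples

### 4.1 Basis Expansions and a Critical Horizon

Suppose two linear combinations $g_1,g_2$ of the coordinates of $b$ satisfy $g_1>0$ and $(g_2/g_1)'>0$. Then $g_2-\{g_2(c)/g_1(c)\}g_1$ verifies (4), so $b$ is expanding.

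In particular, let $b(u)=\Theta B(u)$, where $B$ is a polynomial or cubic spline basis whose span contains $1$ and $u$. If $\Theta$ has full column rank, the model is realizable for every $C^1$ intercept. This covers almost every $\Theta$ once there are at least as many unrestricted covariates as basis functions.

The horizon can be decisive. The curve $b(u)=(1,u-u^2)^\top$ is expanding exactly when $\tau<1/2$, and it is fully trapped at each $c\in(1/2,1)$ with $c\le\tau$.

### 4.2 Mean-Reverting Covariates and Rare Events

Let $dX=-AX\,dt+\sigma\,dW$ with $A=\operatorname{diag}(\kappa_1,\ldots,\kappa_d)$ and $\sigma$ invertible. Take $b_i(u)=\beta_ie^{-\kappa_iu}$ and $a'=|\sigma^\top b|^2/2$. If $\beta_1\beta_2\ne0$ and $\kappa_1\ne\kappa_2$, then $b$ is expanding for every $\tau$.

Here $\mathcal A\lambda=\partial_u\lambda$, which gives $\Delta=-\tfrac12S\,|\sigma^\top\nabla_z\Lambda|^2$. Proposition 4 therefore applies with

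$$q(z)=\{\Lambda(\tau,z)+\Lambda(\tau,z)^2\}\sup_{u\le\tau}|\sigma^\top b(u)|^2.$$

As $a(0)\to-\infty$, the probability of a switch during a fixed study period tends to zero. For rare events, the model can thus hold exactly while most subjects follow Ornstein–Uhlenbeck paths throughout the study.

### 4.3 Proportional Hazards

Constant slopes are never expanding, but exceptional realizations exist. Let $e^{Z(t)}$ be the event hazard, and let it increase by one at rate $e^{Z(t)}$. The backward equation gives $S(u,z)=\exp\{-e^zH(u)\}$ with $H'=2-e^{-H}$. Hence $b\equiv1$ and $a(u)=\log(1+\tanh u)$ are realizable. This is a branching model of the affine type studied by Filipović (2001). It shows that the exceptional set in Theorem 1 is not empty.

If $\alpha$ is constant, put $r(t)=\lambda(0,Z(t))$. For $s<t$ and $t+2u\le s+\tau$, expanding the square and using (2) gives

$$E\big[Y(t)\{e^{-ur(t)}-e^{-ur(s)}\}^2\big]=0.$$

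A survivor's risk score therefore cannot change. The simulation design of Wang et al. (2026) has constant coefficients and redraws the score at each visit. It satisfies the current-value version of the model, but not (2).

## 5. Discussion

Horizon-dependent coefficients are usually introduced to improve fit. Our results show that they also decide whether a generic landmark model can be a probability model at all. With expanding slopes, consistency places no further restriction on a $C^1$ baseline.

The results have three main limits. First, the constructed covariates eventually give very sharp forecasts, and we have no bound on their moments. We do not know whether Theorem 6(ii) has a converse. Second, Theorem 1 does not decide the realizability of an individual parameter outside $\mathcal E$. Third, we work in continuous time on a finite horizon, and we do not classify realizations confined to a given bounded set.

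## Appendix A. Technical Proofs

Throughout, $C$ denotes a finite constant that may change from line to line.

### A.1 Proof of Theorem 2

The construction rests on three lemmas. In them, $t$ ranges over one block $[t_j,t_{j+1}]$ and is usually dropped from the notation. Extend $b$ to a $C^2$ function on $[t_j,t_{j+1}]\times\mathbb R$. Put $\mathsf D=\partial_t-\partial_u$, and let $M$ be an integer bound for $|a|+|\mathsf Da|$. Constants depend only on $\tau$, on $M$, and on $b$ in the block.

**Lemma 7** *There are $\epsilon\in(0,\tau]$, $K\ge1$, $R_1\ge e$ and $C^1$ maps $\zeta,\chi$ on $[t_j,t_{j+1}]\times[-\epsilon,\tau+\epsilon]$ with the following property. For $R\ge R_1$ and $c\in[-\epsilon,\tau+\epsilon]$, set*

$$z_{R,c}=R\zeta(c)+(\log R)\chi(c),\qquad x(u)=\{b(u)-b(c)\}^\top z_{R,c}.$$

*Then $\lambda(u,z_{R,c})=Re^{a(u)+x(u)}$, and $|x'|\le KR$ on $[-\epsilon,\tau+\epsilon]$. Moreover,*

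$$\frac{x(u)}{u-c}\ge R\qquad\text{for }u\in[0,\tau],\ u\le c+3\epsilon,\ u\ne c. \tag{6}$$

**Proof** Let $b[u,c]=\int_0^1b'(c+s(u-c))\,ds$ be the divided difference. Condition (4) says that $\zeta\perp b(c)$ and that $b[u,c]^\top\zeta>0$ for $u\in[0,c]$. Put $\chi=b/|b|^2$.

Suppose $\zeta^*$ satisfies (4) at $(t^*,c^*)$. The vector $\zeta^*-\{b(c)^\top\zeta^*\}\chi(c)$ is orthogonal to $b(c)$. By compactness, there is $\epsilon^*>0$ such that its inner product with $b[u,c]$ is positive for all $(t,c)$ near $(t^*,c^*)$ and all $0\le u\le c+\epsilon^*$.

Both properties survive convex combinations. A finite smooth partition of unity, followed by rescaling, gives $\epsilon$ and $\zeta$ with $b(c)^\top\zeta(c)=0$ and $b[u,c]^\top\zeta(c)\ge2$ for $0\le u\le c+3\epsilon$. The claims follow because $b(c)^\top\chi(c)=1$ and $(\log R)/R\to0$. ■

Given $c$, call $u\in[0,\tau]$ *near* if $u\le c+3\epsilon$, and *far* otherwise. Lemma 7 gives

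$$\lambda(v,z_{R,c})\ge Re^{x(u)-M-K}\qquad\text{if }u,v\in[0,\tau],\ |u-v|\le1/R, \tag{7}$$

$$[c+2\epsilon,c+3\epsilon]\subset[0,u]\ \text{ and }\ x\ge2\epsilon R\text{ on this interval, if }u\text{ is far}. \tag{8}$$

A *forecast* is a $C^1$ function $G$ on $[0,\tau]$ with $G(0)=1$, $G'<0$ and $G(\tau)>0$.

**Lemma 8** *Let $R_0\ge R_1$. For every $t$ and every forecast $G$, there is a probability distribution $\Pi$ on the rational pairs in $[R_0,\infty)\times(-\epsilon/2,\tau+\epsilon/4)$ such that*

$$G(u)=\sum_{R,c}\Pi(R,c)\,S(u,z_{R,c}),\qquad u\in[0,\tau].$$

*It can be chosen as a Borel function of $(t,a(t,\cdot),G)$.*

**Proof** Write $f_{R,c}=f(\cdot,z_{R,c})$ and $\Phi_{R,c}=(f_{R,c},S(\tau,z_{R,c}))\in C[0,\tau]\times\mathbb R$.

*Step One: an approximate identity.* For large $R$ and $c\ge1/R$, we claim that

$$f_{R,c}(u)\le CRe^{-R|u-c|}. \tag{9}$$

For $u\le c$ this follows from $f\le\lambda$ and (6). For near $u>c$, (7) gives $\Lambda\ge e^{x(u)-M-K}$. Hence $f\le CRe^{-x(u)}$, and (6) applies again. For far $u$, (8) gives $\Lambda\ge\epsilon e^{2\epsilon R-M}$, while $\lambda\le e^{CR}$. This proves (9).

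Fix $u\in(0,\tau]$ and $w\in\mathbb R$, and take $c=u-w/R$. With $\kappa=b'(u)^\top\zeta(u)>0$, we have $x(u-s/R)\to\kappa(w-s)$ as $R\to\infty$. By (6) and dominated convergence,

$$\Lambda(u,z_{R,c})=\int_0^{Ru}e^{a(u-s/R)+x(u-s/R)}\,ds\longrightarrow e^{a(u)+\kappa w}/\kappa.$$

Thus $R^{-1}f_{R,c}(u)$ tends to $e^{a(u)+\kappa w}\exp\{-e^{a(u)+\kappa w}/\kappa\}$, which is a probability density in $w$.

Let $\phi\ge0$ be continuous with compact support in $(0,\tau+\epsilon/4)$. By (9),

$$\int\phi(c)f_{R,c}(u)\,dc\to\phi(u)\ \text{ boundedly on }[0,\tau],\qquad \int\phi(c)S(\tau,z_{R,c})\,dc\to\int_\tau^\infty\phi. \tag{10}$$

The second limit follows from the first, because $S(\tau,z_{R,c})=1-\int_0^\tau f_{R,c}$.

*Step Two: density in the positive cone.* Suppose a signed measure $\mu$ and a number $m$ satisfy

$$\int f_{R,c}\,d\mu+mS(\tau,z_{R,c})\ge0$$

for all the allowed rational pairs. By continuity this also holds for real pairs with $R>R_0$. By (10), $\int\phi\,d\mu+m\int_\tau^\infty\phi\ge0$. Taking $\phi$ supported beyond $\tau$ gives $m\ge0$. Making $\int_\tau^\infty\phi$ arbitrarily small gives $\mu\ge0$ on $(0,\tau]$.

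To treat the point $0$, take $c=-\epsilon/4$. Then $x\ge\epsilon R/4$ on $[0,\epsilon]$, so

$$f_{R,c}(u)/f_{R,c}(0)\le\exp\{2M+KRu-Re^{\epsilon R/4-M}\epsilon u/\tau\}.$$

This ratio tends boundedly to $I\{u=0\}$, and $f_{R,c}(0)\to\infty$. Hence $\mu\{0\}\ge0$. By the Hahn–Banach theorem, the closed convex cone generated by the $\Phi_{R,c}$ contains every nonnegative element of $C[0,\tau]\times\mathbb R$.

*Step Three: exact representation.* We use successive approximation, a standard device for positive expansions (see, for example, Hayman and Lyons, 1990). Let $\Psi_0=(-G',G(\tau))$.

Given a strictly positive $\Psi_n$, approximate $3\Psi_n/4$ by Step Two. This yields a finite combination $\Phi^{(n)}$ of the $\Phi_{R,c}$, with positive rational weights, such that $\Psi_n/2<\Phi^{(n)}<\Psi_n$ pointwise. Put $\Psi_{n+1}=\Psi_n-\Phi^{(n)}$.

Then $0<\Psi_n\le2^{-n}\Psi_0$, so $\Psi_0=\sum_n\Phi^{(n)}$. The weights sum to one, since $\Psi_0$ and each $\Phi_{R,c}$ have total mass one. Always taking the first admissible combination in a fixed enumeration makes the choice Borel. ■

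Now let $z(t)$ be a $C^1$ path, and write $\lambda_t$ and $S_t$ for the hazard and survival curves predicted at $(t,z(t))$. Define

$$\eta_t(u)=\mathsf D\log\lambda_t(u),\qquad B_t(u)=\int_0^u\eta_t(v)\lambda_t(v)\,dv.$$

Call a continuous rate $q(t)$ *admissible* if

$$q(t)>\max\Big\{0,\ \sup_u\{\eta_t(u)-B_t(u)\},\ -B_t(\tau)\Big\}.$$

Then $G_t=S_t\{1+B_t/q(t)\}$ is a forecast, because $G_t'=-\lambda_tS_t\{q(t)+B_t-\eta_t\}/q(t)$. Direct differentiation gives $\mathsf DS_t=S_t\{\lambda_t(0)-B_t\}$, that is,

$$\mathsf DS_t=\{\lambda_t(0)+q(t)\}S_t-q(t)G_t. \tag{11}$$

This is the drift condition with jumps from term structure theory (Björk et al., 1997), read as an equation for the jump law.

**Lemma 9** *There are constants $\gamma$, $R_0$ and $Q$ with the following property. Along any path $z(t)=z_{R(t),c(t)}$ with $\dot R=\gamma R$ and $\dot c=-1$, the rate $Q+\lambda_t(0)$ is admissible while $R\ge R_0$ and $c\in[-\epsilon,\tau+\epsilon]$.*

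**Proof** Since $\dot c=-1$,

$$\mathsf Dx-\gamma x=\{(\mathsf Db)(u)-(\mathsf Db)(c)\}^\top z+\{b(u)-b(c)\}^\top(\dot z-\gamma z),$$

where

$$\dot z-\gamma z=\gamma(1-\log R)\chi+R(\partial_t-\partial_c)\zeta+(\log R)(\partial_t-\partial_c)\chi.$$

If $\gamma\log R\le R$, both $z$ and $\dot z-\gamma z$ are $O(R)$, uniformly in $\gamma$. Also $\eta=\mathsf Da+\gamma+\mathsf Dx$. Hence there is $L$, not depending on $\gamma$, such that

$$|\eta-\gamma x|\le m+LR|u-c|,\qquad m=M+\gamma. \tag{12}$$

Fix $\gamma\ge L+1$ with $\gamma\epsilon\ge L(\tau+\epsilon)+1$.

*Near points.* By (6), $R|u-c|\le|x|$. So (12) gives

$$|\eta|\le m+2\gamma|x|,\qquad\eta\le m+2\gamma x^+,\qquad\eta\ge x-m\ \text{ when }x\ge0.$$

Where $\eta<0$ we have $x<m$, and therefore $|\eta|\lambda\le CRe^{-|x|/2}\le CRe^{-R|u-c|/2}$. The integral of $\eta^-\lambda$ over the near points is thus at most a constant $C_1$. In particular, $B\ge-C_1$ there.

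If $x(u)\le m+K+1$, it follows that $\eta(u)-B(u)\le C$. Suppose instead that $x(u)>m+K+1$. If $u\ge1/R$, then $\eta\ge1$ on $[u-1/R,u]$, and (7) gives $B(u)\ge e^{x(u)-M-K}-C_1$. If $u<1/R$, then (7) gives $\lambda_t(0)\ge e^{x(u)-M-K}$. In both cases,

$$\eta(u)-B(u)-\lambda_t(0)\le m+2\gamma x(u)+C_1-e^{x(u)-M-K}\le C.$$

*Far points.* Here $|\eta|\le CR$. By (12) and the choice of $\gamma$, we have $\eta\ge R-m$ wherever $x\ge\epsilon R$. For large $R$, the integral of $\eta^-\lambda$ over the far points is therefore at most $CR^2e^{\epsilon R}$.

On the interval in (8), $\eta\ge2\epsilon R-m\ge1$ for large $R$. Hence, for far $u$ and large $R$,

$$B(u)\ge\epsilon e^{2\epsilon R-M}-C_1-CR^2e^{\epsilon R}\ge|\eta(u)|.$$

Taking $R_0$ and $Q$ large completes the proof. ■

**Proof of Theorem 2.** Divide each block into finitely many cells of length at most $\epsilon/2$. The covariate moves along deterministic legs. On each leg, the event has hazard $\lambda_t(0)$ and a switch has an admissible hazard $q(t)$.

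The first leg is constant at $Z(0)\sim\pi$, with $q(t)=1+\sup_u(|\eta_t|+|B_t|)$. At a switch, draw $(R,c)$ by applying Lemma 8 to $G_t$. At the end of a cell, draw it by applying Lemma 8 to the left limit $S_{t-}$, using the coefficients of the new cell. In both cases, continue along the leg of Lemma 9. A leg lasts at most $\epsilon/2$, so $c$ stays in the permitted range. Freeze $Z$ at the event.

Apart from the first leg, the switching hazard equals $Q$ plus the event hazard, and at most one event occurs. The expected number of switches among the first $n$ legs of a cell is therefore at most $2+Q\epsilon$, for every $n$. Hence the process does not explode.

Fix $s$ and $v\in[s,s+\tau]$, and put $H(t)=Y(t)S_t(v-t)$ for $t\in[s,v]$. Condition on the whole construction up to $s$, with $T>s$. Let $r$ be the smaller of $v$ and the end of the current cell. Along the current leg put $p(t)=\exp[-\int_s^t\{\lambda_w(0)+q(w)\}\,dw]$. Integrating (11) gives

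$$S_s(v-s)=p(r)S_{r-}(v-r)+\int_s^rp(t)q(t)G_t(v-t)\,dt.$$

By Lemma 8, the right side is the conditional mean of $H$ at the earliest of the next switch, the event and $r$. Repeat this argument on successive legs. There are finitely many of them and $0\le H\le1$, so the conditional mean of $H(v)=Y(v)$ is $H(s)$. Since $H(s)$ is $\mathcal F_s$-measurable, (2) follows.

Finally, suppose the coefficients do not depend on $t$. Use the same constants at all times, and cells of length exactly $\epsilon/2$. From the start of any cell after the first, the event or the end of the cell precedes the next switch with probability at least $e^{-Q\epsilon}/2$. If the end is reached in this way, then $c<\tau-\epsilon/4$. By (6), $S_{t-}(\tau)\le\exp(-\epsilon e^{-M}/4)$ at that time. So the conditional probability of an event within $\tau+\epsilon$ of the start of the cell is bounded away from zero. This gives the exponential tail. ■

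### A.2 Proofs of Corollary 3 and Proposition 4

For Corollary 3, run the construction conditionally on the whole path of $V$, with $a(t,u)=\theta(u)^\top V(t)$ and $b(u)=(1,u)^\top$. The constants depend on the path only through the integers $M$, and the remaining choices are Borel. We therefore obtain a measurable conditional law. Equation (2) holds given the whole path of $V$ and the history of $(Y,Z)$. Its right side involves $V$ only through $V(t)$, so iterated expectation gives the claim.

For Proposition 4, note that $\Delta(0,z)=0$. The bound on $q$ therefore makes $G(\cdot,z)=S(\cdot,z)+\Delta(\cdot,z)/q(z)$ a forecast. Given $X$, run independent event and switching clocks with hazards $\lambda(0,X(t))$ and $q(X(t))$. At a switch, apply Lemma 8 to $G(\cdot,X(t))$ and continue as in Section A.1. After the switch, (2) has already been proved.

Fix $s\le v\le s+\tau$, and let $p(t)=\exp[-\int_s^t\{\lambda(0,X(w))+q(X(w))\}\,dw]$. By Itô's formula and the definition of $\Delta$,

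$$p(t)S(v-t,X(t))+\int_s^tp(w)q(X(w))G(v-w,X(w))\,dw$$

is a local martingale on $[s,v]$. It lies in $[0,1]$, so it is a martingale. If neither clock has rung by $s$, its conditional mean at $t=v$ is the conditional probability of $T>v$. Its value at $t=s$ is $S(v-s,X(s))$, which proves (2). ■

### A.3 Proof of Theorem 1

We need two lemmas on trapped curves and one identity.

**Lemma 10** *Every $C^k$ curve that is not expanding is a $C^k$ limit of curves that are each fully trapped at some point.*

**Proof** Suppose the expanding condition fails at $c$. We first find a nonzero functional

$$\mathcal Lg=p\,g'(c)-\kappa g(c)-\sum_im_ig(u_i),\qquad p,m_i\ge0,\quad 0\le u_i<c,$$

with a finite sum, such that $\mathcal Lb=0$. If $b(c)=0$, take $\mathcal Lg=g(c)$. Otherwise the compact convex hull of $\{b[u,c]:0\le u\le c\}$ meets the line $\mathbb Rb(c)$, since strict separation would give (4). Writing out the corresponding convex combination gives $\mathcal L$.

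For large $n$, put $c_n=\max(c,1/n)$. Define $\mathcal L_n$ by replacing $c$ with $c_n$ in $\mathcal L$ and subtracting $n^{-1}\int_0^{c_n}g$. Fix a polynomial $h$ with $\mathcal Lh=1$. Then

$$b_n=b-h\,\mathcal L_nb/\mathcal L_nh$$

tends to $b$ and satisfies $\mathcal L_nb_n=0$. The polynomials in the kernel of $\mathcal L_n$ form an infinite-dimensional space. By adding arbitrarily small ones, we may assume that the coordinates of $b_n$ are linearly independent on $[0,c_n]$.

Suppose $g=b_n^\top z$ is nonpositive on $[0,c_n]$ and vanishes at $c_n$. Then $g'(c_n)\ge0$, so every term of $\mathcal L_ng=0$ is nonnegative. Hence $\int_0^{c_n}g=0$. Thus $g\equiv0$ on $[0,c_n]$, and $z=0$. ■

**Lemma 11** *Let $\alpha^*$ be continuous, with $b^*$ fully trapped at $c$. There are an open interval $J$ with right endpoint $c$, an open ball $U\subset\mathbb R^{1+d}$, and a sup-norm neighborhood $\mathcal N$ of $\alpha^*$ with the following properties. Each $\alpha\in\mathcal N$ has slopes fully trapped at $c$ and satisfies $\alpha(J)\subset U$. For every $j$,*

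$$\sup_{\alpha\in\mathcal N,\ u\in J,\ \theta\in U,\ z\in\mathbb R^d}\{1+|z|+\lambda(u,z)\}^j\,e^{\theta^\top\bar z}S(u,z)<\infty. \tag{13}$$

**Proof** Each unit vector $z$ satisfies either $b^*(c)^\top z<0$, or $b^*(v)^\top z>0$ for some $v\in(0,c)$. By compactness of the sphere, there is $\delta>0$ such that every $z$ satisfies one of the following:

(a) $b^*(c)^\top z\le-3\delta|z|$;

(b) $b^*(v)^\top z\ge2\delta|z|$ on an interval of length $\delta$ in $[0,c-\delta]$.

Let $\mathcal N$ have radius $\delta$, and let $U$ have center $\alpha^*(c)$ and radius $2\delta$. Choose $J$ of length at most $\delta$ on which $|\alpha^*-\alpha^*(c)|<\delta$. The two alternatives show that full trapping persists on $\mathcal N$.

In case (a), both $e^{\theta^\top\bar z}$ and $\lambda(u,z)$ are at most $Ce^{-\delta|z|}$. In case (b), they are at most $Ce^{C|z|}$, while $S(u,z)\le\exp(-e^{\delta|z|}/C)$. Either way (13) holds. ■

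*The pooled identity.* Let $\phi$ be a smooth probability density with compact support in $(s,\infty)$. Under (2), let $\psi$ be any bounded $\mathcal F_s$-measurable variable. Under (3), let $\psi=1$. Define

$$\mu(dz)=\int\phi(t)\,E[\psi Y(t)I\{Z(t)\in dz\}]\,dt,\qquad N(u)=E\{\psi\,\phi(T-u)\},$$

$$F(u,\theta)=\int e^{\theta^\top\bar z}S(u,z)\,\mu(dz).$$

The function $N$ is smooth, with $|N^{(j)}|\le\|\psi\|_\infty\|\phi^{(j)}\|_\infty$. By Fubini's theorem,

$$\int S(u,z)\,\mu(dz)=E\Big\{\psi\int_{-\infty}^{T-u}\phi(t)\,dt\Big\}. \tag{14}$$

In the setting of Lemma 11, the bound (13) permits differentiation on $J$, giving

$$F(u,\alpha(u))=N(u). \tag{15}$$

Suppose $\alpha$ is $C^l$ on an open interval $J_0\subset J$. For $i\le l+1$, the ratio $\partial_u^iS/S$ is a polynomial in $\lambda$ and in the $\alpha^{(j)}(u)^\top\bar z$ with $j\le l$. Hence, by (13),

$$F\in C^{l+1}(J_0\times U). \tag{16}$$

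The bounds on the derivatives of $F$ are uniform when $\alpha\in\mathcal N$ is bounded in $C^l$ and $\mu$ is bounded in total variation.

**Proof of Theorem 1.** Theorem 2 gives $\mathcal E\subset\mathcal R_\pi$, and taking expectations gives $\mathcal R_\pi\subset\mathcal C_\pi$. The set $\mathcal E$ is open. Indeed, let $\tilde b$ be $C^1$-close to an expanding $b$. Projecting the vector $\zeta(c)$ of Lemma 7 orthogonally to $\tilde b(c)$ verifies (4) for $\tilde b$.

Let $\mathcal C^{(n)}$ be the union of the sets $\mathcal C_\pi$ with $\pi\{|z|\le n\}\ge1/2$. All remaining assertions follow from this claim: *every open set $O\not\subset\mathcal E$ contains a nonempty open set disjoint from $\mathcal C^{(n)}$.*

By Lemma 10, $O$ contains some $\alpha^*$ with fully trapped slopes. Take $J$ and $\mathcal N$ from Lemma 11. Choose a finite $l$ with $2\le l\le k$, and $\rho>0$, such that

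$$O'=\{\alpha\in C^k:\max_{j\le l}\|(\alpha-\alpha^*)^{(j)}\|_\infty<\rho\}\subset O\cap\mathcal N.$$

Let $J'$ be the open left half of $J$. Fix $\phi$ supported in $(0,|J'|)$, and take $\psi=1$.

Let $\alpha\in O'\cap\mathcal C^{(n)}$. All constants below are uniform in such $\alpha$ and in the pair $(T,Z)$. By (3) at $t=0$, the event time has density $Ef(\cdot,Z(0))\ge1/C$ on $[0,\tau]$. Hence $N\ge1/C$ on $J'$.

Put $D(u,\beta)=\int e^{\beta^\top z}S(u,z)\,\mu(dz)$. By (15), on $J'$,

$$a(u)=\log N(u)-\log D(u,b(u)),\qquad D(u,b(u))\ge1/C.$$

By (16), the partial derivatives of $\log D$ up to order $l+1$ are uniformly bounded along this curve. Differentiating $l$ times gives $a^{(l)}=g_0+g_1^\top b^{(l)}$, where $g_0$, $g_1$ and their first derivatives are uniformly bounded. Therefore

$$|a^{(l)}(u)-a^{(l)}(v)|\le C\{|u-v|+|b^{(l)}(u)-b^{(l)}(v)|\},\qquad u,v\in J'. \tag{17}$$

Condition (17) is closed, so it suffices to find one member of $O'$ that violates it. Fix $u\in J'$, keep $b^*$, and add to $a^*$ the function

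$$w\mapsto\tfrac12\rho\,\omega^{-l}\cos\{\omega(w-u)-l\pi/2\},\qquad\omega\ge1.$$

The new parameter lies in $O'$. With $v=u+\pi/\omega$ and $\omega\to\infty$, the left side of (17) tends to $\rho$ and the right side tends to zero. This proves the claim. ■

### A.4 Proof of Theorem 5

For $u\le c$, the model depends on $z$ only through its projection on the span of $b([0,c])$. Restrict the horizon to $[0,c]$ and pass to this projection, keeping the filtration. Regularity is preserved, and $b$ becomes fully trapped. Take $J$ and $U$ from Lemma 11.

By regularity, there are finitely many times $s_i$ and a number $n$ such that the vectors

$$\psi_i=Y(s_i)\bar Z(s_i)I\{|Z(s_i)|\le n\}$$

make $\sum_iE\psi_i\psi_i^\top$ positive definite. Apply the pooled identity with $\psi_i$ and a density $\phi_i$ supported in $(s_i,s_i+h)$, and sum over $i$. Then (15) and (16) hold with $F$ and $N$ taking values in $\mathbb R^{1+d}$.

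Fix $u_0\in J$. By (13), $\bar zf(u_0,z)$ is bounded and continuous in $z$. Right-continuity in probability gives

$$\partial_\theta F(u_0,\alpha(u_0))\longrightarrow\sum_iE\{\psi_i\psi_i^\top f(u_0,Z(s_i))\}\qquad(h\downarrow0),$$

and the limit is positive definite. Fix a small $h$. Then $\partial_\theta F(u,\alpha(u))$ is invertible on an open interval $J_0\ni u_0$.

If $\alpha$ is $C^l$ on $J_0$, then (15), (16) and the implicit function theorem show that it is $C^{l+1}$ there. Induction from $l=0$ completes the proof, since $u_0\in J$ was arbitrary. ■

### A.5 Proof of Theorem 6

(i) We derive a differential equation for the coefficients, as is done in finite dimensions for affine and separable models (Duffie and Kan, 1996; Bayraktar et al., 2005). Here the equation lives in a function space.

Let $\mathcal Z$ be a closed ball containing the covariates, and regard $\Lambda_u=\Lambda(u,\cdot)$ as an element of $C(\mathcal Z)$. Choose $s_i$ and $\psi_i$ as in Section A.4, but let $\phi_i$ be uniform on $(s_i,s_i+h)$. Identity (14) remains valid, and both of its sides are Lipschitz in $u$. For almost every $u$,

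$$\int f(u,z)\,\mu(dz)=h^{-1}\sum_iE[\psi_i\{Y(s_i+u)-Y(s_i+h+u)\}].$$

By (2) at the landmarks $s_i$ and $s_i+h$, the right side equals $\int S(u,z)\,\nu(dz)$. Here $\nu$ is a finite vector measure on $\mathcal Z$ that does not depend on $u$. Thus $\Gamma(\alpha(u),\Lambda_u)=0$ almost everywhere, where

$$\Gamma(\theta,\ell)=\int e^{\theta^\top\bar z-\ell(z)}\mu(dz)-\int e^{-\ell(z)}\nu(dz).$$

As $h\downarrow0$, the matrix $\partial_\theta\Gamma(\theta,\Lambda_u)$ tends to $\sum_iE\{\psi_i\psi_i^\top e^{\theta^\top\bar Z(s_i)}S(u,Z(s_i))\}$. The convergence is uniform over $u\le\tau$ and $|\theta|\le\|\alpha\|_\infty$, because the integrands are uniformly bounded and uniformly Lipschitz in $z$. Fix $h$ so small that $w^\top\partial_\theta\Gamma\,w\ge|w|^2/C$ on this set. For $u$ and $v$ outside a null set,

$$|\alpha(u)-\alpha(v)|\le C|\Gamma(\alpha(v),\Lambda_u)|=C|\Gamma(\alpha(v),\Lambda_u)-\Gamma(\alpha(v),\Lambda_v)|\le C|u-v|.$$

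So $\alpha$ has a Lipschitz version, for which $\Gamma(\alpha(u),\Lambda_u)=0$ at every $u$.

The formula for $\Gamma$ defines a holomorphic map on $\mathbb C^{1+d}\times C(\mathcal Z;\mathbb C)$. Near any $u_0\in[0,\tau]$, the implicit function theorem in complex Banach spaces gives $\alpha(u)=\Xi(\Lambda_u)$ with $\Xi$ holomorphic. Hence $\Lambda_u$ solves

$$\frac{d\ell}{du}=\big(z\mapsto\exp\{\Xi(\ell)^\top\bar z\}\big).$$

The right side is holomorphic and locally Lipschitz in $\ell$. Picard iteration in complex $u$ gives a holomorphic solution on a disc about $u_0$. By uniqueness, it agrees with $\Lambda_u$ for nearby $u\in[0,\tau]$. Therefore $\alpha$ is analytic at $u_0$.

(ii) Fix $u_0>0$ and let $u\ge u_0$. Integrating the hazard over $[u-u_0/(1+|z|),u]$ gives $\lambda(u,z)\le C(1+|z|)\Lambda(u,z)$. Hence $\lambda^jS\le C_j(1+|z|)^j$ for every $j$.

Take $\psi=1$ and $\phi$ supported in $(0,1)$. The measure $\mu$ then has a finite moment of order $r+1$, so (14) may be differentiated. On $(0,\tau)$ this gives

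$$a=\log N-\log D,\qquad D(u)=\int e^{b(u)^\top z}S(u,z)\,\mu(dz)>0.$$

Suppose $a$ is $C^{i-1}$ with $1\le i\le r$. Locally in $u$, the derivatives of the integrand up to order $i$ are bounded by

$$C\lambda(1+|z|+\lambda)^iS\le C(1+|z|)^{i+1}.$$

Thus $D$ is $C^i$, and so is $a$. Induction on $i$ completes the proof. ■
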